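# From conical dimension to intersecting manifolds: sampling conditions of optimal order for dimension estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Michea and Zha showed that the conical dimension of a dense, noiseless sample equals the dimension of the underlying embedded manifold. At a self-intersection this can fail at every density. We consider samples lying within distance $\delta$ of $k$ manifolds of reach at least $R$ and dimension at most $d$, which may cross or touch arbitrarily. If the sample is $\varepsilon$-dense in a $d$-dimensional patch of radius $r\le R$, we prove that a local estimator, given $\varepsilon$, $r$ and $R$, returns $d$ whenever $k(\varepsilon+\delta)(1/r+3/R)<1$. No estimator succeeds on all such samples when $k(\varepsilon+\delta)>r$. The condition is therefore optimal within a factor 4 in all dimensions, and asymptotically exact as $r/R\to0$. The proof rests on a plank theorem for curved planks. We also give an algorithm that iterates the conical dimension. It works at density of the optimal order $r/k$, provided that the noise is of order at most $r/k^2$ and the patch is covered by samples of its own manifold. A polynomial-time variant needs $k(d+1)$ in place of $k$.

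## 1 Introduction

Most methods of manifold learning take the intrinsic dimension of the data as an input, so it is important to know when a sample determines that dimension. Yang, Michea and Zha [1] proposed the *conical dimension*, the least dimension of a right-angled cone that contains the neighbors of a sample point. Their main result [1, Proposition 2.1] says that it is the dimension of the manifold if the neighborhood is small compared with the radius of the manifold, and the sample is $cs$-dense. Here $s$ is the radius of the neighborhood and $c=\sin(\pi/8)/(1+\sin(\pi/8))\approx0.277$. The manifold must be embedded and the sample noiseless. Self-intersections and noise are studied in [1] by experiment.

Other deterministic guarantees are either local or global. The local methods of [2, 3, 4] need samples that are both dense and well separated. Dey, Fan and Wang [5] use local homology to remove the separation assumption and to allow Hausdorff noise, for a closed embedded manifold. On the global side, Attali et al. [6] give tight conditions for a union of balls to have the homotopy type of a set of positive reach. For a closed manifold this determines the dimension. These conditions are measured against the reach or local feature size of the whole set, which vanishes at a crossing.

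For singular sets, local homology can be recovered from samples that are fine relative to the geometry of the singularities [7, 8]. Aamari and Berenfeld [9] allow arbitrary intersections of immersed manifolds, and recover their dimensions with high probability from large independent samples. We know of no earlier sampling condition for arbitrary samples that is uniform over the way the pieces meet and has the right dependence on their number.

This article supplies such a condition. For $k$ pieces, the tolerable sum of sampling gap and noise lies between
$$\frac{r}{k(1+3r/R)}\qquad\text{and}\qquad\frac rk ,$$
where $R$ bounds the reach of each piece from below and $r\le R$ is the radius of a sampled patch of top dimension. The angles between the pieces do not appear, and neither do the intrinsic and ambient dimensions.

The difficulty is that many pieces of low dimension can together imitate one of higher dimension. For flat pieces this is controlled by Bang's plank theorem [10]. Replacing curved pieces by their tangent spaces costs an error of order $r^2/R$, which limits that approach to a tolerance of order $R/k^2$. To obtain order $R/k$ we prove a plank theorem directly for curved pieces. The idea of locating an uncovered point by maximization is Bang's. Glazyrin, Karasev and Polyanskii [11] used a related maximization for another kind of curved plank, the neighborhood of the zero set of a polynomial.

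Section 2 first improves the constant of [1] for one manifold, and then proves the main theorem. Section 3 gives the algorithm and its analysis. Section 4 constructs the extremal examples, and Section 5 concludes.

## 2 Conical dimension and patch dimension

### 2.1 Notations and Definitions

We write $B(x,r)$ and $\bar B(x,r)$ for the open and closed balls of $\mathbb R^m$, and $A^\eta=\{y:\operatorname{dist}(y,A)\le\eta\}$. A closed set has *reach* at least $R$ if every point at distance less than $R$ from it has a unique nearest point on it.

Fix $R>0$. A *sheet* is a nonempty closed subset of $\mathbb R^m$ of reach at least $R$ which is a smooth submanifold. It may have boundary and need not be connected. Its tangent space $T_pA$ is a linear space, also at boundary points. Every compact immersed manifold is a finite union of sheets, for a suitable $R$. When a tangent space has been specified, $v^\top$ and $v^\perp$ denote the tangential and normal parts of $v$.

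Let $\operatorname{Nor}(A,p)$ be the cone of vectors having nonpositive scalar product with the tangent cone of $A$ at $p$. It is stable under adding vectors orthogonal to $T_pA$. We use two facts of Federer [12, Theorems 4.8 and 4.18] about a sheet $A$.

**(F1)** For $p,q\in A$, we have $\operatorname{dist}(q-p,T_pA)\le|q-p|^2/(2R)$. In particular, geodesics in the interior of $A$ satisfy $|\gamma''|\le|\gamma'|^2/R$.

**(F2)** If $p\in A$ is nearest to $y$, then $y-p\in\operatorname{Nor}(A,p)$. If $u\in\operatorname{Nor}(A,p)$ is a unit vector, then $\operatorname{dist}(p+tu,A)=t$ for $0\le t\le R$.

For a linear subspace $V$, the cone $C(x,V)$ consists of the points $y$ with $\operatorname{dist}(y-x,V)\le|y-x|/\sqrt2$. Following [1], the conical dimension $cdim(x)$ of a sample $x$ with neighborhood $\mathcal N$ is the least dimension of a $V$ with $\mathcal N\subset C(x,V)$.

### 2.2 Conical dimension of a single manifold

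In the setting of [1], the constant $0.277$ can be raised to $1/\sqrt8\approx0.354$. We read the hypotheses of [1] locally: both the projection condition and the density condition refer to the part of the manifold near the point considered.

**Proposition 2.1.** *Let $X$ be a finite subset of a submanifold $M$ of dimension $d\ge1$, possibly with boundary. Let $x\in X$, and suppose that no open ball of radius $R$ tangent to $M$ at $x$ meets $M$. Let $0<s\le\sqrt2R$ and $X\cap B(x,s)\subset\mathcal N\subset X\cap\bar B(x,\sqrt2R)$. Assume that*

*(a) the orthogonal projection of $M\cap\bar B(x,\sqrt2R)$ onto $x+T_xM$ contains a closed half-ball of radius $3s/5$ centered at $x$;*

*(b) every point of $M\cap B(x,s)$ is within $s/\sqrt8$ of $X$.*

*Then $cdim(x)=d$.*

*Proof.* Take $x=0$ and $R=1$, and put $T=T_0M$. The empty tangent balls give $|z^\perp|\le|z|^2/2$ for all $z\in M$. Hence $\mathcal N\subset C(0,T)$ and $cdim(x)\le d$, as in [1].

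For the reverse inequality, let $\dim V<d$ and put $\sigma=s/\sqrt2\le1$. Choose a unit vector $e\in T\cap V^\perp$ pointing into the closed half-ball. By (a) there is $y\in M$ with $|y|\le\sqrt2$ and $y^\top=\tau e$, where $\tau=0.8\sigma$. Put $\nu=|y^\perp|$. Since $2\nu\le\tau^2+\nu^2\le2$,
$$\nu\le1-\sqrt{1-0.64\sigma^2}\le0.4\sigma .$$
Thus $|y|<0.9\sigma$. By (b) there is a sample $z$ with $|y-z|\le\sigma/2$. It satisfies $|z|<1.4\sigma<s$, so $z\in\mathcal N$.

If $z\in C(0,V)$, then $\langle z,e\rangle\le|z|/\sqrt2$, and therefore
$$|y-z|^2\ge\tau^2+\nu^2+(1-\nu)|z|^2-\sqrt2\,\tau|z|\ge\sigma^2\Big(0.64+\nu^2-\frac{0.32}{1-\nu}\Big).$$
The function $(0.39+\nu^2)(1-\nu)$ is decreasing and equals $0.33$ at $\nu=0.4$. So the right side exceeds $\sigma^2/4$, a contradiction. ∎

**Remark 2.1.** For $d\ge2$ no constant above $\sqrt2-1\approx0.414$ is possible. Let $M$ be a large flat ball centered at $0$ and $V$ a hyperplane of its tangent space. Sample $M$ finely except in $B(0,s)\setminus C(0,V)$. The omitted part of $M$ has inradius $(\sqrt2-1)s$, and $cdim(0)<d$ for $\mathcal N=X\cap B(0,s)$.

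### 2.3 Definition of patch dimension

No choice of constant extends Proposition 2.1 to crossings. For example, no line of $\mathbb R^3$ is within angle $\pi/4$ of all three coordinate axes, so their union has conical dimension at least 2 at the origin. Instead of asking which cone contains the neighbors, we ask which piece of manifold they fill.

**Definition 2.1.** *A $j$-patch of radius $r$ is a set $M\cap B(o,r)$, where $M$ is a $j$-dimensional sheet, $o\in M$, and $B(o,r)$ contains no boundary point of $M$. Given $\varepsilon,r,R>0$, the patch dimension $pdim(\mathcal N)$ of a nonempty finite set $\mathcal N$ is the largest $j$ such that $\mathcal N^\varepsilon$ contains a $j$-patch of radius $r$.*

The definition does not involve the number of sheets in the data or the noise level.

### 2.4 Intrinsic dimension estimator

**Theorem 2.1.** *Let $0<r\le R$, $\varepsilon>0$ and $\delta\ge0$. Suppose that the finite set $\mathcal N\subset\mathbb R^m$ satisfies the following conditions.*

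*(1) $\mathcal N\subset A_1^\delta\cup\dots\cup A_k^\delta$ for some sheets $A_1,\dots,A_k$ of dimension at most $d$.*

*(2) $\mathcal N^\varepsilon$ contains a $d$-patch of radius $r$.*

*If*
$$k(\varepsilon+\delta)\Big(\frac1r+\frac3R\Big)<1,\tag{2.1}$$
*then $pdim(\mathcal N)=d$.*

Condition (1) restricts each sheet separately and says nothing about their relative position. Condition (2) is needed because a thin ribbon cannot be told from a curve. The patch may lie anywhere in the neighborhood, so neighborhoods of boundary points are allowed.

**Remark 2.2.** In the notation of [1] the theorem reads as follows. Let $S$ be a finite union of sheets, and let $X$ be finite with $X\subset S^\delta$ and $S\subset X^\varepsilon$. Let $\mathcal N=X\cap B(x,s)$ with $s\le R$. Suppose that $k$ sheets meet $B(x,s+\delta)$ and that $d$ is the largest of their dimensions. Suppose also that one sheet of dimension $d$ passes within $\delta$ of $x$ and has no boundary in $B(x,s)$. Then the theorem applies with $r=s-\varepsilon-\delta$ whenever
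$$\varepsilon+\delta<\frac{s}{k+1+3ks/R}.$$
The point $x$ may lie on the intersection locus. For $k=1$ the coefficient of $s$ tends to $1/2$ as $s/R\to0$.

The theorem follows from a statement about coverings.

**Proposition 2.2 (curved planks).** *Let $A_1,\dots,A_k$ be sheets of dimension less than $j$, and let $\eta>0$.*

*(a) If $r\le R$ and $k\eta(1/r+3/R)<1$, then $\bigcup_iA_i^\eta$ contains no $j$-patch of radius $r$.*

*(b) If $2k\eta<R$, then $\bigcup_iA_i^\eta$ contains no compact $j$-dimensional sheet without boundary.*

*Proof of Theorem 2.1.* Condition (2) gives $pdim(\mathcal N)\ge d$. Condition (1) gives $\mathcal N^\varepsilon\subset\bigcup_iA_i^{\varepsilon+\delta}$, so $pdim(\mathcal N)\le d$ by Proposition 2.2(a). ∎

To prove the proposition we rescale so that $R=1$, and attach to each sheet $A$ the function
$$G_A(y)=g(\operatorname{dist}(y,A)),\qquad g(t)=\tfrac12\big(1-(1-t)_+^2\big).$$
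Thus $g(t)=t-t^2/2$ on $[0,1]$. The function $G_A$ is 1-Lipschitz, and $0\le G_A(y)\le\operatorname{dist}(y,A)$.

If $t=\operatorname{dist}(y,A)\in(0,1)$ and $p$ is the nearest point, put $\xi_A(y)=(1-t)(y-p)/t$. Otherwise put $\xi_A(y)=0$. In all cases $|\xi_A(y)|<1$.

**Lemma 2.1.** *For $p\in A$, a unit vector $u\in\operatorname{Nor}(A,p)$, and $y,v\in\mathbb R^m$,*
$$G_A(p+v)\ge\langle u,v\rangle-|v|^2/2,\tag{2.2}$$
$$G_A(y+v)\ge G_A(y)+\langle\xi_A(y),v\rangle-|v|^2/2.\tag{2.3}$$

*Proof.* If $\operatorname{dist}(c,A)\ge1$, then $\operatorname{dist}(z,A)\ge1-|z-c|$ for every $z$, so $G_A(z)\ge(1-|z-c|^2)/2$. By (F2) we may take $c=p+u$, which gives (2.2).

For (2.3), let $t=\operatorname{dist}(y,A)$. If $t\ge1$, take $c=y$. If $t=0$, use $G_A\ge0$. If $0<t<1$, write $y=p+tu$ with $p$ the nearest point, and apply (2.2) to $tu+v$. ∎

*Proof of Proposition 2.2.* (a) Suppose that the patch $M\cap B(0,r)$, with $0\in M$, is covered. Increase $\eta$ and decrease $r$ slightly, keeping $k\eta(1/r+3)<1$. Then $K=M\cap\bar B(0,r)$ is compact and avoids $\partial M$, and each of its points is at distance less than $\eta$ from some $A_i$. Put
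$$\Lambda=1+\frac{r^2}2,\qquad\lambda=\frac{k(1+r)}{r\Lambda},\qquad b=\frac k\lambda .$$
These constants satisfy
$$\frac1\eta>\lambda\Lambda+2k\qquad\text{and}\qquad b^2+\frac{r^4}4+2r^2\eta^2<r^2.\tag{2.4}$$
The first inequality is the hypothesis. For the second, $r\le1$ gives $b/r=\Lambda/(1+r)\le1-r/4$, hence $b^2/r^2\le1-7r/16$. Moreover $r^2/4\le r/4$ and $2\eta^2\le2r^2/(1+3r)^2\le r/6$. These three bounds add up to less than 1.

Write $G_l=G_{A_l}$, and let $y$ maximize
$$F(z)=\sum_{l=1}^kG_l(z)-\frac\lambda2|z|^2$$
on $K$. We will find a point of $K$ where $F$ is larger. Tangential and normal parts refer to $T_yM$, and $\xi_l=\xi_{A_l}(y)$.

*Step 1: the maximum is interior.* By (F1), $|y^\perp|\le r^2/2$. If $|y|=r$, then $|y^\top|>b$ by (2.4). Move from $y$ along $M$ with unit speed in the direction $-y^\top$. This enters $B(0,r)$ and lowers $\lambda|z|^2/2$ at rate $\lambda|y^\top|>k$, while $\sum G_l$ is $k$-Lipschitz. So $F$ increases, which is impossible. Hence $|y|<r$.

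By (2.3), $F$ is bounded below by a smooth function that agrees with it at $y$ and has gradient $\sum\xi_l-\lambda y$ there. This function also attains its maximum over $K$ at $y$. Therefore
$$\lambda y^\top=\sum_l\xi_l^\top.\tag{2.5}$$

*Step 2: a move across a nearby sheet.* Choose $i$ with $t=\operatorname{dist}(y,A_i)<\eta$. Write $y=p+tu$, where $p$ is the nearest point of $A_i$ and $u=0$ if $t=0$. Then $\xi_i=(1-t)u$. Since $\dim T_pA_i<j$, there is a unit vector $e\in T_yM$ orthogonal to $T_pA_i$. Choose its sign so that $\langle u,e\rangle\le0$.

Take $t'\in(t,\eta)$ so close to $t$ that
$$|\xi_i|^2+\lambda^2(t'^2-t^2)\le1 .$$
Let $v$ be the positive multiple of $e$ with $|tu+v|=t'$, and put $a=-\langle u,v\rangle\ge0$. Then $0<|v|<2\eta$ and
$$|v|^2=t'^2-t^2+2ta\le2t'(t'-t+a).$$
The vector $tu+v$ lies in $\operatorname{Nor}(A_i,p)$, so $G_i(y+v)=g(t')$ by (F2). Consequently
$$\begin{aligned}G_i(y+v)-G_i(y)-\langle\xi_i,v\rangle&=g(t')-g(t)+(1-t)a\\&\ge(1-t')(t'-t+a)\ \ge\ \Big(\frac1{t'}-1\Big)\frac{|v|^2}2 .\end{aligned}\tag{2.6}$$

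*Step 3: the move can be made inside $K$.* By (2.4), $t(1+\lambda)<1$. Hence
$$|\xi_i+\lambda v|^2=|\xi_i|^2+\lambda^2(t'^2-t^2)-2\lambda a(1-t-\lambda t)\le1 .$$
With (2.5), this shows that $\lambda y^\top$ and $\lambda(y^\top+v)$ are both sums of $k$ vectors of length at most 1. By convexity, $|y^\top+\tau v|\le b$ for $0\le\tau\le1$.

Let $\gamma$ be the geodesic of $M$ with $\gamma(0)=y$ and $\gamma'(0)=v$. As long as it stays in $K$, the vector $\gamma''(\tau)$ is normal to $M$ at $\gamma(\tau)$ and has length at most $|v|^2$. By (F1), the component of $\gamma(\tau)$ in that normal space has length at most $r^2/2$. Thus $(|\gamma|^2)''\le2\Lambda|v|^2$, and
$$|\gamma(\tau)|^2\le|y|^2+2\tau\langle y,v\rangle+\Lambda\tau^2|v|^2.\tag{2.7}$$
For $\tau\le1$ the right side is
$$|y+\tau v|^2+\tfrac12r^2\tau^2|v|^2\le b^2+\tfrac14r^4+2r^2\eta^2<r^2 .$$
So $\gamma$ cannot reach the sphere of radius $r$ by time 1. Since $K$ is compact, $z=\gamma(1)$ exists and lies in $K$. Moreover $|z-y-v|\le|v|^2/2$.

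*Step 4: comparison.* The Lipschitz bound gives $G_l(z)\ge G_l(y+v)-|v|^2/2$ for every $l$. Apply (2.3) for $l\ne i$, (2.6) for $l=i$, and (2.7) for the quadratic term of $F$. The terms linear in $v$ cancel by (2.5), leaving
$$F(z)-F(y)\ge\frac{|v|^2}2\Big[\Big(\frac1{t'}-1\Big)-(k-1)-k-\lambda\Lambda\Big]=\frac{|v|^2}2\Big[\frac1{t'}-2k-\lambda\Lambda\Big].$$
This is positive by (2.4), contradicting the choice of $y$.

(b) Suppose that such a sheet $M$ is covered, and increase $\eta$ slightly. Take $K=M$ and $\lambda=0$. Every point is interior and geodesics exist for all time. So (2.5), Step 2 and Step 4 apply directly, and give $F(z)-F(y)\ge\frac12|v|^2(1/t'-2k)>0$. ∎

**Corollary 2.1.** *Let $S$ be a union of $k$ compact sheets without boundary, of largest dimension $d$. Let $X\subset S^\delta$ and $S\subset X^\varepsilon$. If $2k(\varepsilon+\delta)<R$, then $d$ is the largest dimension of a compact sheet without boundary contained in $X^\varepsilon$.*

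*Proof.* We have $S\subset X^\varepsilon\subset S^{\varepsilon+\delta}$. Apply Proposition 2.2(b). ∎

## 3 Computing the dimension

The patch dimension involves a search over all patches. In this section we give a finite procedure that uses only the sample points. It repeatedly deletes points whose conical dimension is too small. At a crossing the conical dimension can be too large, but the crossing loses its support once the sheets around it are deleted.

To prevent points from supporting each other from one side only, we count a neighbor only if other neighbors balance it. This is in the spirit of convex hull peeling and of the two-sided moves of Kohn and Serfaty [13].

### 3.1 Algorithm

The parameters are two lengths $h<r$. For $y\in Y\subset\mathcal N$, let
$$W_Y(y)=\{z-y:\ z\in Y,\ |z-y|\le h\}.$$

**Definition 3.1.** *A vector $v\in W_Y(y)$ is balanced if $|v|\ge h/2$ and $-v/2$ is within $h^2/r$ of the convex hull of $W_Y(y)$.*

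We use either of two tests at level $j\ge1$.

*Cone test.* The point $y$ passes if no cone $C(0,V)$ with $\dim V<j$ contains all its balanced vectors. In other words, their conical dimension is at least $j$.

*Volume test.* Select balanced vectors $v_1,\dots,v_j$ in turn, each at distance at least $h/2$ from the span of its predecessors. The point fails if the selection gets stuck. Then, as long as replacing one $v_a$ by a balanced vector more than doubles the volume of their parallelepiped, make that replacement. The point passes if, at the end, each $v_a$ is at distance at least $h/4$ from the span of the others. All choices follow a fixed order. The exchange step is the one used for barycentric spanners [14].

**Algorithm 3.1.** peel$(\mathcal N,x,r,h)$

```
1  for j = 1, 2, ...
2      Y <- N
3      while some y in Y with |y - x| < r/2 fails the test at level j
4          delete y from Y
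5      if x is not in Y, output j - 1 and stop
```

**Remark 3.1.** Let $n=|\mathcal N|$. There are at most $m+1$ levels, each with $O(n^2)$ tests. Deciding whether a vector is balanced is a convex quadratic program. In the volume test the volume stays between $(h/2)^j$ and $h^j$, so there are at most $j$ replacements. With that test and rational input, the running time is therefore polynomial in the input size, with an exponent independent of $d$, $k$ and $m$. We make no such claim for the cone test.

### 3.2 Intersections and sampling errors

**Theorem 3.1.** *Let $0<r\le R$. Suppose that $\mathcal N$ satisfies condition (1) of Theorem 2.1, and also*

*(2′) there is a $d$-patch $M\cap B(o,r)$ contained in $Z^\varepsilon$, where $Z=\mathcal N\cap M^\delta$.*

*Assume that $\varepsilon\le h/5$ and $\delta\le h^2/(20r)$, where*
$$h\le\frac r{50k}\ \text{ for the cone test},\qquad h\le\frac r{64k(d+1)}\ \text{ for the volume test}.$$
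*Then Algorithm 3.1 outputs at most $d$ for every $x\in\mathcal N$, and exactly $d$ for every $x\in Z\cap B(o,r/4)$. In particular its largest output is $d$.*

*Proof.* Rescale so that $R=1$, and put $\omega=h^2/r$. Then $h^2\le\omega$, $\delta\le\omega/20\le h/1000$ and $h\le1/50$.

*The output is at least $d$ for $x\in Z\cap B(o,r/4)$.* We may assume $d\ge1$. It suffices to show that, while $Z\subset Y$, every $y\in Z\cap B(x,r/2)$ passes at each level $j\le d$. Then no point of $Z$ is ever deleted at these levels.

Let $p\in M$ be nearest to $y$, and let $T=T_pM$. Since $|p-o|<3r/4+\delta$, geodesics of length at most $h$ from $p$ stay in the patch. For each $w\in T$ with $|w|=3h/4$, choose $z_w\in Z$ within $\varepsilon$ of $\exp_p w$, and put $v_w=z_w-y$. Then
$$|v_w-w|\le\varepsilon+\delta+h^2/2\le h/4 .$$
So $v_w\in W_Y(y)$ and $\langle v_w,w/|w|\rangle\ge h/2$. By separation, the convex hull of the vectors $v_w^\top$ contains the closed ball of radius $h/2$ in $T$.

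Applying (F1) to $p$ and the point of $M$ nearest to $z_w$ gives
$$|v_w^\perp|\le2\delta+\tfrac12(h+2\delta)^2\le\tfrac23\omega .$$
For each $w$, some convex combination of the vectors $v_{w'}$ has tangential part $-v_w^\top/2$. Its distance from $-v_w/2$ is at most $\frac23\omega+\frac13\omega=\omega$. Thus every $v_w$ is balanced.

Given $V$ with $\dim V<d$, choose $w$ orthogonal to $V$. The angle between $v_w$ and $w$ is at most $\arcsin(1/3)<\pi/4$. So $v_w\notin C(0,V)$, and $y$ passes the cone test. Also $\operatorname{dist}(v_w,V)\ge h/2$. Hence the selection in the volume test never gets stuck. Any $v_a$ closer than $h/4$ to the span of the others could be replaced so as to more than double the volume, so $y$ passes the volume test too.

*The output is at most $d$ for every $x$.* Suppose that $x$ belongs to the final set $Y$ at level $d+1$. Every $y\in Y\cap B(x,r/2)$ passes the test. We claim that, for such a $y$ and any subspace $T$ of dimension at most $d$, some balanced vector satisfies
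$$\operatorname{dist}(v,T)>15k\omega.\tag{3.1}$$

For the cone test, a balanced vector outside $C(0,T)$ has $\operatorname{dist}(v,T)>h/(2\sqrt2)>15h/50\ge15k\omega$.

For the volume test, take a unit vector $e=\sum_{a=1}^{d+1}c_av_a$ orthogonal to $T$. Passing the test implies $|c_a|\le4/h$. Since $1=\sum c_a\langle v_a,e\rangle$, some $v_a$ has $\operatorname{dist}(v_a,T)\ge h/(4(d+1))>15k\omega$. This proves the claim.

Now put $G_l=G_{A_l}$ and $\lambda=5k/r$, and let $y$ maximize
$$F(z)=\sum_lG_l(z)-\frac\lambda2|z-x|^2$$
on $Y$. From $F(y)\ge F(x)$ and the Lipschitz bound we get $\lambda|y-x|\le2k$, so $|y-x|<r/2$. Choose $i$ and $p\in A_i$ with $|y-p|\le\delta$. Let $v\in W_Y(y)$ be a balanced vector satisfying (3.1) for $T=T_pA_i$, and put $\mu=\operatorname{dist}(v,T)$.

Give weight $1/3$ to $v$ and weight $2/3$ to a convex combination of $W_Y(y)$ within $\omega$ of $-v/2$. This defines a random vector $U\in W_Y(y)$ with $\mathbb P(U=v)\ge1/3$ and $|\mathbb EU|\le2\omega/3$. For $l\ne i$, (2.3) gives
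$$\mathbb E\,G_l(y+U)-G_l(y)\ge-\tfrac23\omega-\tfrac12h^2\ge-\tfrac76\omega .$$
For $l=i$, apply (2.2) with $u$ along the component of $v$ orthogonal to $T$. This gives $G_i(y+v)\ge\mu-\omega/2-\delta$. As $G_i\ge0$ and $G_i(y)\le\delta$,
$$\mathbb E\,G_i(y+U)-G_i(y)\ge\tfrac13\big(\mu-\tfrac12\omega-\delta\big)-\delta\ge\tfrac13\mu-\tfrac76\omega .$$
Finally, the expected increase of $\lambda|z-x|^2/2$ is at most $2k\cdot\frac23\omega+\frac12\lambda h^2=\frac{23}6k\omega$. Adding these estimates,
$$\mathbb E\,F(y+U)-F(y)\ge\tfrac13\mu-5k\omega>0 .$$
Since $y+U$ always lies in $Y$, this contradicts the choice of $y$.

The last assertion follows because $Z$ has a point within $\varepsilon<r/4$ of $o$. ∎

## 4 Extremal Examples

The sampling conditions of [1] are described there as necessary up to the values of the constants. For unions of sheets, the following examples prove such a statement with explicit constants. They apply even to estimators that know all the parameters.

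**Proposition 4.1.** *Let $d,k\ge1$, $\varepsilon>0$ and $\delta\ge0$.*

*(a) If $k(\varepsilon+\delta)>r$ and $m\ge d+1$, there is a finite set $\mathcal N$ that satisfies (1), (2) and (2′) both for $d$ and for $d+1$.*

*(b) If $k(\varepsilon+\delta)>R$ and $m\ge d+3$, there is a finite set $X$ for which $X\subset S^\delta$ and $S\subset X^\varepsilon$ hold for two different sets $S$. One is a union of $k$ compact $d$-dimensional sheets without boundary. The other is a compact $(d+1)$-dimensional sheet without boundary.*

*In either case, no function of the sample returns the dimension on all admissible inputs.*

*Proof.* (a) Put $a_i=-r+(2i-1)r/k$ for $1\le i\le k$. Every point of $[-r,r]$ is within $r/k<\varepsilon+\delta$ of some $a_i$. So there are $\varepsilon'<\varepsilon$ and a finite set $J\subset\bigcup_i[a_i-\delta,a_i+\delta]$, containing all the $a_i$, such that $[-r,r]\subset J^{\varepsilon'}$.

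Let $Q$ be a finite $\sqrt{\varepsilon^2-\varepsilon'^2}$-dense subset of the closed ball of radius $r$ about $0$ in $\mathbb R^d$, and let $\mathcal N=J\times Q$. The conditions hold for $d$ with the sheets $\{a_i\}\times\mathbb R^d$ and the patch centered at $(a_1,0)$. They hold for $d+1$ with every sheet equal to $\mathbb R^{d+1}$ and the patch centered at $0$.

(b) Let $\Gamma\subset\mathbb R^2$ be a circle of radius $L=R/\sin(\pi/n)$, where $n\ge3$. Split the vertices of an inscribed regular $kn$-gon into the vertex sets $\Pi_1,\dots,\Pi_k$ of $k$ regular $n$-gons. Each $n$-gon has side $2R$, so $\Pi_i$ has reach $R$. Let $\Sigma\subset\mathbb R^{d+1}$ be a sphere of radius $R$. Nearest points in a product are found factor by factor. Hence the sets $\Pi_i\times\Sigma$ and $\Gamma\times\Sigma$ are sheets, of dimensions $d$ and $d+1$ respectively.

Every point of $\Gamma$ is within arc length $\pi L/(kn)$ of a vertex. This length tends to $R/k$, so it is less than $\varepsilon+\delta$ for large $n$. As in (a), choose a finite $J\subset\Gamma$ that contains the vertices, lies within $\delta$ of them, and is $\varepsilon'$-dense in $\Gamma$ for some $\varepsilon'<\varepsilon$. Let $Q$ be a finite $\sqrt{\varepsilon^2-\varepsilon'^2}$-dense subset of $\Sigma$. Then $X=J\times Q$ works for both $\bigcup_i\Pi_i\times\Sigma$ and $\Gamma\times\Sigma$. ∎

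Combining these examples with Theorem 2.1 and Corollary 2.1 gives the following bounds on $\varepsilon+\delta$.

| Sampled set | Dimension recovered below | Recovery impossible above |
|---|---|---|
| a top-dimensional patch of radius $r\le R$ | $\dfrac{r}{k(1+3r/R)}$ | $\dfrac rk$ |
| all of $k$ compact sheets without boundary | $\dfrac R{2k}$ | $\dfrac Rk$ |

The second row shows that looking beyond patches of radius $R$ can gain at most a constant factor. For noiseless samples, part (a) also shows that the density $\varepsilon=r/(250k)$ allowed by the cone test is optimal up to an absolute constant.

## 5 Conclusions and Remarks

We have extended the sampling theorem of [1] from one embedded manifold without noise to noisy samples of $k$ sheets in arbitrary position. When a top-dimensional patch of radius $r\le R$ is sampled, the tolerable error is $r/k$ up to the factor $1+3r/R$, uniformly in $k$ and in both dimensions. Under the stronger assumptions of Theorem 3.1, the conical dimension itself attains the optimal order of density, once it is restricted to balanced neighbors and iterated.

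Three questions are left open here. The first is the exact constant for general $k$ when $r$ is comparable to $R$ or larger. The second is whether the factor $d+1$ in the polynomial-time variant can be removed. The third is whether an efficient algorithm can tolerate noise of order $r/k$, as the patch dimension does, instead of $r/k^2$.
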